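# When the Filtering Indeterminacy of Blind Separation Disappears: The Case of Markov Sources with Positive Densities

Claude

*Autonomous unpublished manuscript*

***Abstract*—In blind separation of convolutive mixtures, each source is usually regarded as defined only up to a linear filter. Conventional methods fix the filter by making the outputs independent identically distributed (i.i.d.), which is impossible for nonlinear sources. This paper determines how much indeterminacy remains when the sources are stationary Markov processes of finite order, with finite means and unknown transition laws, and the filters are stable with stable inverses. For a non-Gaussian source with densities, every filter that preserves the Markov property is rational. When the source takes values in an interval and its joint densities are positive there, we find all such filters, without any smoothness assumption. A source of order $m$ then has at most $2^m$ filtered versions of least order, up to scale and delay, and they differ by all-pass filters. We give a necessary and sufficient condition for the source itself to be the only one. For independent sources satisfying it, every zero of a conditional entropy index, taken with the least possible memory, restores the original waveforms up to permutation, scale, and delay.**

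***Index Terms*—Blind deconvolution, blind source separation, convolutive mixture, identifiability, Markov process, mutual information.**

## I. Introduction

Blind source separation (BSS) seeks to recover independent signals from mixtures produced by an unknown system. When the mixture is convolutive, independence alone can determine each source only up to a linear filter. The classical remedy is to assume i.i.d. sources. A non-Gaussian i.i.d. signal of finite variance remains i.i.d. under no filter except a scaled delay [1]–[3], so this assumption fixes the filter. Methods built on it whiten their outputs in time.

A process is called *nonlinear* if no invertible filter makes it i.i.d. Ohata and Matsuoka [4] asked how those methods behave for such sources. They derived local stability conditions, observed a failure for a Markov source, and called for separation without temporal whitening. Contrasts that separate nonlinear sources are available [5], [6], but they leave the filter undetermined. The minimal distortion principle [7] fixes it by a convention that retains the effect of the channel.

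Pham [8] introduced an index suited to Markov sources. One expects filtering to destroy the Markov property in general, but it does not always do so. For example, autoregressions with the same innovations are filtered versions of one another. To our knowledge, the exceptions have not been determined. We therefore ask: "If a source is known only to be Markov, how much of its waveform does a filtered observation determine?"

We answer this for stationary non-Gaussian sources with finite mean and densities positive on an interval, under stable filters with stable inverses. We list all filters that preserve the Markov property and give the order of each output. The source is determined up to scale and delay, among processes of no greater order, unless its log density is quadratic along an exponential sequence in a sense defined below. We also prove that the filter must be rational whenever a non-Gaussian source has densities, positive or not.

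Section II describes the model, and Section III the index. Section IV analyzes perturbations of finitely many samples. Section V derives the main theorems. Section VI gives examples, Section VII compares the results with earlier work, and Section VIII concludes.

## II. Mixing Process, Demixing Process, and Sources

All processes are real and strictly stationary, with finite means. A filter $\mathbf G(z)=\sum_\tau \mathbf G(\tau)z^{-\tau}$ has real coefficients and may be noncausal. It is *stable* if $\sum_\tau\|\mathbf G(\tau)\|<\infty$. It is *invertible* if it is also square and $\det\mathbf G(z)\neq0$ for $|z|=1$. Its inverse is then stable by Wiener's lemma.

The $N$ sources $\mathbf s$, the observations $\mathbf x$, and the outputs $\mathbf y$ are related by

$$\mathbf x=\mathbf A(z)\mathbf s,\qquad \mathbf y=\mathbf W(z)\mathbf x=\mathbf G(z)\mathbf s,\qquad \mathbf s=\mathbf B(z)\mathbf y \tag{1}$$

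where the mixing process $\mathbf A$ and the separator $\mathbf W$ are invertible, $\mathbf G=\mathbf{WA}$, and $\mathbf B=\mathbf G^{-1}$.

A *polynomial* means a real polynomial in $z$ and $z^{-1}$. Its degree is the difference between its highest and lowest exponents, and its zeros are counted in $z\ne0$. We write $P^*(z)=P(z^{-1})$. A filter $cz^{-k}$ with $c\neq0$ is *trivial*.

A process is *Markov* if, for some finite $m\ge0$, the law of $s(t)$ given its past depends only on the last $m$ samples. The least such $m$ is $\operatorname{ord}(s)$, and it is unchanged by time reversal. A process *has densities* if all its finite-dimensional distributions do. We write $p_T$ for the density of the block $s_T=(s(t))_{t\in T}$, and $\kappa(\xi_0,\ldots,\xi_m)$ for the transition density, with $\xi_m$ the newest sample.

For an open interval $J$, which may be unbounded, a process is *positive on $J$* if every $p_T$ is almost everywhere (a.e.) positive on $J^T$ and zero outside. A vector process is positive on $\mathbb R$ if all its densities are a.e. positive.

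The blocks of a Markov process positive on $J$ form an irreducible aperiodic chain. Such a process is *absolutely regular*: the joint law of its samples at $t\le0$ and at $t\ge n$ approaches the product of the two marginals in total variation as $n\to\infty$. Hence it is mixing, and its two-sided tail $\sigma$-field is trivial [9].

A *version* of a scalar process $s$ is a process $g(z)s$ with $g$ invertible. We call a Markov source *rigid* if every Markov version of order at most $\operatorname{ord}(s)$ has trivial $g$.

## III. An Index with Finite Memory

Let $\mathbf n=(n_1,\ldots,n_N)$ be nonnegative integers. Let $\mu$ be the conditional law of $\mathbf y(0)$ given the whole past of $\mathbf y$, and let $\mu_i$ be that of $y_i(0)$ given its own last $n_i$ samples. With $D$ the Kullback–Leibler divergence, define

$$I_{\mathbf n}(\mathbf W)\triangleq E\big[D(\mu\,\|\,\mu_1\times\cdots\times\mu_N)\big]\in[0,\infty]. \tag{2}$$

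When the entropies are finite, this is Pham's index [8]

$$I_{\mathbf n}(\mathbf W)=\sum_{i=1}^N H[y_i(0)\mid y_i(-1),\ldots,y_i(-n_i)]-h[\mathbf y]$$

where $h$ is the entropy rate. The case $\mathbf n=\mathbf 0$ is the index $I^{(1)}$ of [4].

The index vanishes if the outputs are independent Markov processes with $\operatorname{ord}(y_i)\le n_i$. It thus allows colored outputs. Our task is to find all its zeros.

## IV. Analysis of a Finite-Dimensional Perturbation

### A. Likelihood Ratios

A deterministic sequence is *finite* if it has finitely many nonzero terms. We write $\delta_t$ for the unit impulse at $t$, and $\Delta_wF(\xi)=F(\xi+w)-F(\xi)$.

We use two standard facts about a measurable function $F$ of finitely many variables. First, translation is continuous for local convergence in measure. Second, suppose $\Delta_wF$ is a.e. constant for every $w$ in a subspace $L$. Then the constant is additive and continuous in $w$, hence linear, and $F$ is a.e. a linear function plus a function invariant under $L$.

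*Lemma 1:* Let $\mathbf b(z)$ be a stable matrix filter with full row rank at some point of the unit circle, and let $T$ be finite. The map $v\mapsto(\mathbf bv)_T$ on finite sequences is onto. If $\mathbf s$ is Markov with densities, then $\mathbf{bs}$ has densities, and it is positive on $\mathbb R$ if $\mathbf s$ is.

*Proof:* A nonzero functional annihilating the range gives a nonzero polynomial row $\ell$ with $\ell\mathbf b=0$. Then $\ell$ vanishes on an arc, which is impossible.

Now condition on $\mathbf s$ outside a long interval. By the Markov property, the samples inside have a conditional density, which is positive if $\mathbf s$ is positive on $\mathbb R$. The vector $(\mathbf{bs})_T$ is a surjective affine function of them. ■

For a bounded sequence $u$, let $R_u$ be the density of the absolutely continuous part of the law of $\mathbf s-u$ with respect to that of $\mathbf s$. If $\mathbf s$ is Markov of order $m$ with densities and $u$ is finite, then

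$$R_u=\frac{p_T(\mathbf s_T+u_T)}{p_T(\mathbf s_T)} \tag{3}$$

for any interval $T$ containing all times within $m$ of the support of $u$. This is a finite product of ratios of transition densities.

Put $F_u=\log R_u$. When translations by $u$ and $v$ preserve null sets, the chain rule gives

$$F_{u+v}-F_u-F_v=\Delta_vF_u=\Delta_uF_v. \tag{4}$$

This applies to all finite $u,v$ if the Markov process is positive on $\mathbb R$.

Superscripts will indicate a process other than $\mathbf s$. The identity $\mathbf{BG}\xi=\xi$ holds on the space of sequences for which the double series converges absolutely. This space has probability one and is invariant under bounded translations. Therefore

$$R^{\mathbf y}_{\mathbf Gu}(\mathbf y)=R_u(\mathbf s). \tag{5}$$

A *splitting* of $\mathbf y$ is a partition of its scalar samples into groups $\mathbf y',\mathbf y^\circ,\mathbf y''$ such that $\mathbf y'$ and $\mathbf y''$ are independent given $\mathbf y^\circ$. A Markov process of order $n$ has a *temporal splitting* for each $K$, in which $\mathbf y'$ consists of the times $|t|\le K$ and $\mathbf y''$ of the times $|t|>K+n$.

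*Lemma 2:* For every splitting and every finite $u$, there are functions $\alpha,\beta\ge0$ such that, almost surely (a.s.),

$$R_u(\mathbf s)=\alpha(\mathbf y',\mathbf y^\circ)\,\beta(\mathbf y'',\mathbf y^\circ). \tag{6}$$

*Proof:* The translate $\mathbf y-\mathbf Gu$ has the same conditional independence as $\mathbf y$. Each law is therefore a marginal for $\mathbf y^\circ$ times two conditional kernels. Dominate each pair of corresponding factors by their sum. Both densities then factorize, and so does their ratio. Apply (5). ■

The left side of (6) involves only finitely many source samples, whereas the right side reflects the structure of the output. The results below come from comparing the two.

### B. Gaussian Directions

In this subsection, $\mathbf s$ is Markov of order $m$ and positive on $\mathbb R$. A sequence $w$, of arbitrary growth, is a *Gaussian direction* if $\Delta_{cw}F_u$ is a.e. constant for every finite $u$ and real $c$. For smooth densities, this says that the third derivative of the formal log likelihood $\sum_t\log\kappa$ vanishes when one of its arguments is $w$.

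The Gaussian directions form a shift-invariant linear space $\mathcal L$, defined by conditions that each involve finitely many terms of $w$. We identify a polynomial row $\ell$ with the functional $w\mapsto(\ell w)(0)$. In the scalar case, the polynomials annihilating $\mathcal L$ form an ideal. It has a generator $P_s$, unique up to a trivial factor, and

$$\mathcal L=\{w:P_s(z)w=0\}. \tag{7}$$

*Lemma 3:* Let $s$ be scalar. If $F_u$ is affine for every finite $u$, then $s$ is Gaussian. Otherwise, $P_s\neq0$ and $\deg P_s\le m$.

*Proof:* Suppose every $F_u$ is affine. By (4), its slope is linear in $u$ and defines a symmetric bilinear form. Subtract the corresponding quadratic form from the log density in (3). We find that the law of $s_{[-n,n]}$ given the other samples is Gaussian with nonrandom covariance.

Thus, for fixed $T$ and large $n$, the vector $s_T-E[s_T\mid s(t),|t|>n]$ is Gaussian. Since the two-sided tail is trivial, it converges to $s_T-E[s_T]$. Hence $s$ is Gaussian.

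Otherwise, by (4), some function $C=\Delta_{b\delta_{t'}}F_{a\delta_t}$ with $t\le t'$ is nonconstant. Necessarily $t'-t\le m$, and we choose $t'-t$ maximal. Third differences are symmetric, so dependence of $C$ on a sample outside $[t,t']$ would produce a wider pair. Thus $C$ is a nonconstant function of $s_{[t,t']}$, and it is invariant under $\mathcal L$. The restriction of $\mathcal L$ to $[t,t']$ is therefore a proper subspace, which gives a nonzero annihilator of degree at most $m$. ■

*Lemma 4:* If $\mathbf y=\mathbf{Gs}$ is Markov and a polynomial row $\ell$ annihilates $\mathcal L$, then $\ell\mathbf B$ is a polynomial row.

*Proof:* Fix a finite $u$, and take $T$ as in (3). Let $L_u$ be the space of blocks $w_T$ for which every $\Delta_{cw}F_u$ is constant. By Lemma 1, choose a temporal splitting such that the vectors $(\mathbf Bv')_T$ fill the whole space as $v'$ ranges over sequences supported in the first group.

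Again by Lemma 1, $\mathbf y$ is positive on $\mathbb R$, so finite translations preserve its null sets. Taking logarithms and differences in (6), we obtain

$$\Delta_{\mathbf Bv'}\Delta_{\mathbf Bv''}F_u=0\quad\text{a.e.}$$

for every finite $v''$ supported in the last group. Hence $\Delta_{\mathbf Bv''}F_u$ is constant, and $(\mathbf Bv'')_T\in L_u$. For $\ell\in L_u^\perp$, all distant coefficients of $\ell\mathbf B$ therefore vanish.

Finally, the spaces $L_u^\perp$ span the annihilator of $\mathcal L$, because the space of all sequences is the algebraic dual of the space of polynomial rows. ■

### C. Densities That May Vanish

When a density has zeros, translations need not preserve null sets. We then solve (6) on a fixed ball and use $u$ to move the ball.

*Lemma 5:* Let $X,Y$ be independent random vectors with densities on $\mathbb R^k$. There is a ball $O$, on which $X+Y$ has positive density, with the following property. Suppose $R\ge0$ is Borel and $R(X+Y)=\alpha\beta$ a.s., where $\alpha,\beta\ge0$ and $(X,\alpha)$ is independent of $(Y,\beta)$. Then, on $O$, either $R=0$ a.e. or $R$ is a.e. the exponential of an affine function.

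*Proof:* Choose bounded sets $A_0,B_0$ of positive measure on which the respective densities are positive. The convolution $1_{A_0}*1_{B_0}$ is continuous. Let $O$ be a ball on which it is bounded away from zero.

For an independent copy $(\tilde X,\tilde Y)$, the hypothesis gives

$$R(X+Y)R(\tilde X+\tilde Y)=R(X+\tilde Y)R(\tilde X+Y).$$

Unless $R(X+Y)=0$ a.s., Fubini's theorem lets us fix a value of the copy with $R(\tilde X+\tilde Y)>0$. We may thus assume $\alpha=\alpha(X)$ and $\beta=\beta(Y)$. Put $A_1=A_0\cap\{\alpha>0\}$ and $B_1=B_0\cap\{\beta>0\}$. Then

$$1_{A_1}*1_{B_1}=1_{\{R>0\}}\,(1_{A_0}*1_{B_0})\quad\text{a.e.}$$

On $O$, the indicator agrees a.e. with a continuous function, so it is a.e. constant.

Suppose it equals one. For small $w$, let $A_w=A_1\cap(A_1-w)$ and $B_w=B_1\cap(B_1-w)$. For almost every $(x,y)\in A_w\times B_w$,

$$\Delta_w\log R(x+y)=\Delta_w\log\alpha(x)=\Delta_w\log\beta(y).$$

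The common value is therefore a constant $\lambda(w)$.

As $w\to0$, the function $1_{A_w}*1_{B_w}$ tends uniformly to $1_{A_1}*1_{B_1}$, so it is positive on $O$ for small $w$. Hence $\Delta_w\log R=\lambda(w)$ a.e. on $O$. Near zero, $\lambda$ is continuous and additive, hence linear. It follows that $\log R$ is affine on $O$. ■

*Lemma 6:* Let the sources be independent Markov processes with densities, let $\mathbf y$ be Markov, and fix $j$. Suppose that for every finite interval $T$ there is a splitting with the following property: the map $v\mapsto(\mathbf Bv)_{j,T}$ is onto $\mathbb R^T$ both on finite sequences supported in the first group and on those supported in the last. Then $s_j$ is Gaussian.

*Proof:* Let $T_0$ be any finite interval. Enlarge it by $\operatorname{ord}(s_j)$ on each side to obtain $T_1$, and once more to obtain $T$. Let $p$ be the density of $s_{j,T}$.

Condition on a typical value of $\mathbf y^\circ$. Then $s_{j,T}=X+Y$, where $X$ and $Y$ are affine functions of $\mathbf y'$ and $\mathbf y''$, respectively. They are independent, and they have densities by the argument of Lemma 1. By Lemma 2, Lemma 5 applies with one ball $O$ to all the functions $R_u=p(\cdot+u)/p$ with rational $u\in\mathbb R^{T_1}$. Also, $p>0$ a.e. on $O$.

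The volume of $\{p>0\}\cap(O+u)$ is continuous in $u$. For rational $u$ it is either zero or the volume of $O$, and at $u=0$ it is the latter. Hence $p>0$ a.e. on the convex open set $O+\mathbb R^{T_1}$. In particular, $s_{j,T_1}$ has an a.e. positive density. Since $T_0$ was arbitrary, $s_j$ is positive on $\mathbb R$.

For rational $u,u'$, the identity $F_u(\xi+u')=F_{u+u'}(\xi)-F_{u'}(\xi)$ shows that $F_u$ is affine on $O+u'$. It is therefore affine on $O+\mathbb R^{T_1}$. If $u$ is supported in $T_0$, then $F_u$ depends only on $\xi_{T_1}$, so it is affine everywhere. Continuity in measure removes the restriction to rational $u$, and Lemma 3 applies. ■

### D. Effect of a Recursive Filter on the Order

*Lemma 7:* Let $s$ be scalar, Markov of order $m$, and positive on an interval $J$. If a polynomial $Q$ has no zeros on the unit circle, then $y=Q^{-1}s$ is Markov of order exactly $m+\deg Q$.

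*Proof:* We may assume $Q=\sum_{\tau=0}^kq_\tau z^{-\tau}$ with $q_0q_k\ne0$ and $k\ge1$.

Step 1) If $Q^{-1}$ is causal, then $y$ and $s$ have the same past, and the recursion $Qy=s$ gives $\operatorname{ord}(y)\le m+k$. A general $Q$ is, up to a trivial factor, a product of such a polynomial and the time reversal of another. The upper bound follows.

Step 2) Suppose $\operatorname{ord}(y)<m+k$. No transition factor of $y$ involves both times $0$ and $m+k$. By (3) and (5), $R_{u+u'}=R_uR_{u'}$ for all multiples $u$ of $Q\delta_0$ and $u'$ of $Q\delta_{m+k}$.

These sequences are supported in $[0,k]$ and $[m+k,m+2k]$. Only the transition factor of $s$ on $[k,m+k]$ involves both. For small multiples, the perturbed samples outside this block stay in $J$ on a set of positive measure. Canceling the other factors, we obtain

$$\kappa(\xi+a\delta_0+b\delta_m)\,\kappa(\xi)=\kappa(\xi+a\delta_0)\,\kappa(\xi+b\delta_m) \tag{8}$$

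for all small $a,b$ and almost every $\xi$ such that $\xi$, $\xi+a\delta_0$, and $\xi+b\delta_m$ lie in $J^{m+1}$.

Step 3) If $m=0$, then (8) fails near a finite endpoint of $J$. For $J=\mathbb R$, it makes $\log\kappa$ affine, so that $\kappa$ is not integrable.

If $m\ge1$, subdivision of $a$ and $b$ extends (8) to all increments that stay in $J$. Hence $\kappa=\kappa_1(\xi_0,\ldots,\xi_{m-1})\kappa_2(\xi_1,\ldots,\xi_m)$ a.e. on $J^{m+1}$. Since $\int\kappa\,d\xi_m=1$, the factor $\kappa_1$ does not depend on $\xi_0$. This contradicts $\operatorname{ord}(s)=m$. ■

## V. Analysis of Filters of Arbitrary Length

### A. Markov Versions of One Source

Throughout this subsection, $s$ is scalar and Markov of order $m$, and $g$ is invertible.

*Theorem 1:* If $s$ is non-Gaussian and has densities, and $gs$ is Markov, then $g$ is rational.

*Proof:* Suppose $g$ is not rational, and fix $T$. By Lemma 1, the first group of a sufficiently wide temporal splitting satisfies the condition of Lemma 6. If the last group did not, there would be a nonzero polynomial $\ell$ such that $\ell/g$ is a polynomial. This is excluded, so Lemma 6 makes $s$ Gaussian, a contradiction. ■

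*Theorem 2:* Let $s$ be positive on an interval $J\neq\mathbb R$. Then $gs$ is Markov if and only if $g=1/Q$ for a polynomial $Q$, and its order is then $m+\deg Q$. In particular, $s$ is rigid.

*Proof:* By Lemma 7, it suffices to show that $1/g$ is a polynomial when $y=gs$ is Markov. Suppose it is not. For a wide temporal splitting and a typical value of $y^\circ$, we have $s(0)=X+Y$, where $X,Y$ are independent and have densities.

The indicator of $R_{a\delta_0}>0$ is $1_J(s(0)+a)$, and it factorizes by Lemma 2. Lemma 5 gives an interval $O$ such that each rational translate $O+a$ lies a.e. inside $J$ or a.e. outside it. This is impossible, since some translate contains an endpoint of $J$ in its interior. ■

On the whole line, further versions can occur. For a non-Gaussian $s$, let $P$ be the polynomial obtained from $P_s$ in (7) by deleting all zeros on the unit circle. By Lemma 3, $\deg P\le m$.

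*Theorem 3:* Let $s$ be non-Gaussian and positive on $\mathbb R$. There is a polynomial $Q_0$, with $Q_0Q_0^*$ dividing $PP^*$, such that $gs$ is Markov if and only if

$$g=\frac PQ,\qquad Q\text{ is a polynomial},\qquad Q_0Q_0^*\text{ divides }QQ^*. \tag{9}$$

In that case,

$$\operatorname{ord}(gs)=m-\deg P+\deg Q. \tag{10}$$

*Proof:* Step 1 shows that $g=P/Q$ is necessary. Steps 2–4 compute the likelihood ratios of $r\triangleq Ps$, which need not itself be Markov. Step 5 decides which processes $Q^{-1}r$ are Markov, and Step 6 finds $Q_0$.

Step 1) If $gs$ is Markov, then $P_s/g$ is a polynomial by Lemma 4. Thus $P/g$ is rational, with possible poles in $z\neq0$ only on the unit circle. It is bounded there, so it is a polynomial $Q$, and $Q$ has no zeros on the circle.

If $\deg P=0$, Lemma 7 finishes the proof with $Q_0=1$. From now on, let $P$ have exponents from $0$ to $-k$, where $1\le k\le m$.

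Step 2) The sequence $v=P^{-1}\delta_0$ decays exponentially. On each of the half-lines $t>0$ and $t<0$, it agrees with a solution of $Pw=0$, hence with a Gaussian direction. Fix a real $a$, and let $u_n$ be $av$ truncated to $[-n,n]$, with $n>3m$.

For $m<|t|\le n-m$, (4) gives

$$\Delta_{b\delta_t}F_{u_n}=\Delta_{av}F_{b\delta_t}=b\,\theta(t)$$

where $\theta(t)$ is a constant independent of $n$. It is a fixed linear functional of the block $av_{[t-m,t+m]}$, so it decays exponentially.

After these linear terms are subtracted, $F_{u_n}$ depends only on the central block $[-m,m]$ and the two end blocks $n-m<|t|\le n+m$. No transition factor involves two of these blocks. Fixing the remaining samples at typical values, we obtain

$$F_{u_n}=f(s_{[-m,m]})+\sum_{m<|t|\le n-m}\theta(t)s(t)+\rho_n^-+\rho_n^+ \tag{11}$$

where $\rho_n^\pm$ are functions of the respective end blocks. For $u$ supported in the central block, $\Delta_uf=\Delta_{av}F_u$ does not depend on $n$. By moving constants into $\rho_n^\pm$, we may therefore take $f$ independent of $n$.

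For $u$ supported in an end block, $\Delta_u\rho_n^\pm=\Delta_{u_n}F_u$. Shift that block to a fixed position. The right side is then the increment of a fixed measurable function $(u,\xi)\mapsto F_u(\xi)$ under a translation tending to zero.

Consequently, $\rho_n^\pm(\xi')-\rho_n^\pm(\xi)\to0$ locally in measure, and hence in probability for independent copies $\xi,\xi'$ of the block. After its median is subtracted, $\rho_n^\pm$ tends to zero in probability. Since the block has a positive density, it also tends to zero locally in measure.

Thus there are constants $\gamma_n$ such that, in probability,

$$F_{u_n}(s)-\gamma_n\to F(s),\qquad F_{u_n}(s-u_n)-\gamma_n\to F(s-av) \tag{12}$$

where $F(s)=f(s_{[-m,m]})+\sum_{|t|>m}\theta(t)s(t)$.

Step 3) Put $\tilde F_n=F_{u_n}-\gamma_n$. Let $\psi\ge0$ be a bounded function of finitely many samples, and let $\chi\ge0$ be continuous with compact support. By the definition of $F_{u_n}$,

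$$E\big[\psi(s-u_n)\chi(\tilde F_n(s-u_n))\big]=e^{\gamma_n}E\big[\psi(s)\chi(\tilde F_n(s))e^{\tilde F_n(s)}\big].$$

Both expectations converge by (12) and bounded convergence. For $\psi=1$ and $\chi$ positive on a large interval, both limits are positive. Hence $\gamma_n$ has a finite limit $\gamma$.

Letting $n\to\infty$ and then $\chi\uparrow1$, we find that the law of $s-av$ has the positive density $e^{F+\gamma}$ with respect to that of $s$. Therefore all finite translations preserve the null sets of $r$.

Step 4) If $Pw=0$, then $\Delta_wF_{u_n}$ is constant. The three blocks in (11) are disjoint, so $\Delta_wf$ is constant. The restrictions of these $w$ to $[-m,m]$ form the kernel of the map $s_{[-m,m]}\mapsto r_{[-m+k,m]}$. Thus $f$ is a linear function plus a function of $r_{[-m,m]}$.

Substituting $s=P^{-1}r$ in all the linear terms gives

$$F^r_{a\delta_0}=\phi_a(r_{[-m,m]})+\sum_{|t|>m}\sigma_a(t)r(t)$$

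with $\sigma_a$ summable. By (4), $b\sigma_a(t)=a\sigma_b(-t)$ for all $a,b$. Hence $\sigma_a=a\sigma$ for an even sequence $\sigma$. We set $\sigma(t)=0$ for $|t|\le m$ and regard $\sigma$ as a filter.

Let $Q$ be any polynomial without zeros on the circle, and let $y=Q^{-1}r$. By (4) and (5), for every finite $u$,

$$F^y_u=\Phi_u(y)+\sum_t(\sigma QQ^*u)(t)\,y(t) \tag{13}$$

where $\Phi_u$ depends only on samples within a fixed distance of the support of $u$.

Step 5) We claim that $y$ is Markov if and only if $\sigma QQ^*$ is a polynomial. If $y$ is Markov, then $\Delta_{\delta_t}F^y_{\delta_0}=0$ for large $|t|$, so necessity follows from (13).

Conversely, suppose $\sigma QQ^*$ is a polynomial. Then every $F^y_u$ depends only on samples within some fixed distance $K$ of the support of $u$.

Add independent Gaussian noise to $y$ on a finite interval $T$. The resulting law is equivalent to the law of $y$. It is also equivalent to Lebesgue measure on $\mathbb R^T$ times the law of the other samples. Hence $y_T$ has a positive conditional density $q$ given those samples, and

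$$\frac1q=\int_{\mathbb R^T}e^{F_u^y}\,du.$$

This density involves only samples within $K$ of $T$. Taking $T=[1,n]$, we get, for every bounded function $\psi$ of $y(1)$,

$$E[\psi\mid y_{(-\infty,0]},y_{(n,\infty)}]=E[\psi\mid y_{(-K,0]},y_{(n,\infty)}]. \tag{14}$$

By Lemmas 1 and 7, $Q^{-1}s$ is Markov and positive on $\mathbb R$. Its finite moving average $y$ is therefore absolutely regular. Deleting $y_{(n,\infty)}$ from either side of (14) causes an $L^1$ error bounded by a constant times the total variation distance in the definition of absolute regularity. Letting $n\to\infty$ shows that $y$ is Markov.

Step 6) The choice $Q=P$ gives $y=s$, so $\sigma PP^*$ is a polynomial. Hence $\sigma$ is rational, satisfies $\sigma^*=\sigma$, and has no poles on the circle. Let $Q_0$ have as zeros the poles of $\sigma$ in $0<|z|<1$, with multiplicity. Then $\sigma QQ^*$ is a polynomial exactly when $Q_0Q_0^*$ divides $QQ^*$. This proves (9).

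Finally, apply Lemma 7 to both sides of $Q^{-1}s=P^{-1}(gs)$ to obtain (10). ■

*Corollary 1:* Let $s$ be non-Gaussian and positive on an interval $J$. Up to scale and delay, it has at most $2^m$ Markov versions of least order, and any two differ by a rational all-pass filter. It is rigid if and only if either $J\ne\mathbb R$ or no sequence $\operatorname{Re}\lambda^t$, with $\lambda$ complex and $|\lambda|\neq0,1$, is a Gaussian direction.

*Proof:* Theorem 2 covers $J\neq\mathbb R$. Otherwise, the order (10) is least exactly when $QQ^*$ is proportional to $Q_0Q_0^*$. Each zero of $Q_0$ is then either kept or inverted. This leaves at most $2^{\deg Q_0}\le2^m$ choices, all with proportional amplitude responses.

The condition on $\lambda$ says that $\deg P=0$, and then (10) gives rigidity. If $\deg P>0$, take an irreducible real factor $P_1$ of $P$ and put $Q=PP_1^*/P_1$. The zeros of $P_1$ have a common modulus different from one, so $g=P_1/P_1^*$ is nontrivial. By Theorem 3, it preserves the order. ■

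### B. Zeros of the Index

*Theorem 4:* Let the sources be independent, with $s_j$ Markov of order $m_j$ and positive on an interval $J_j$. Assume that at most one is Gaussian.

a) $I_{\mathbf n}(\mathbf W)=0$ if and only if, for some permutation $\pi$, each $y_i$ is a Markov version of $s_{\pi(i)}$ of order at most $n_i$.

b) Suppose no source is Gaussian, and let $\sum_in_i$ be least among the vectors $\mathbf n$ for which $I_{\mathbf n}$ has a zero. Up to permutation, scale, and delay, there are at most $2^{m_1+\cdots+m_N}$ zeros. If all sources are rigid, every zero gives

$$y_i(t)=c_i\,s_{\pi(i)}(t-k_i),\qquad c_i\ne0. \tag{15}$$

c) On any set of separators that is compact in the norm $\sum_\tau\|\mathbf W(\tau)\|$, the index is bounded away from zero outside every neighborhood of its zeros.

*Proof:* a) Sufficiency was noted in Section III. Suppose the index is zero. Each $y_i$ is then Markov of order at most $n_i$, and $\mathbf y$ has the same transition kernel as a vector of independent copies of the $y_i$.

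An initial block of $\mathbf y$ has a density, so its law is absolutely continuous with respect to the product of its marginals. The same therefore holds for the whole one-sided process. Each $y_i$ is mixing, being a stationary function of $\mathbf s$, so the product law is ergodic. A stationary law that is absolutely continuous with respect to an ergodic one equals it. Hence the outputs are independent.

Suppose row $j$ of $\mathbf B$ has two nonzero entries, one in column $i$. Split $\mathbf y$ into $y_i$ and the other outputs, with $\mathbf y^\circ$ empty. Lemmas 1 and 6 show that $s_j$ is Gaussian. Thus each row of a non-Gaussian source has one nonzero entry. Since $\det\mathbf B\ne0$, these entries are invertible and lie in distinct columns.

If $s_N$ is Gaussian, we may therefore order the outputs so that $y_j$ is a version of $s_j$ for $j<N$. Then $y_N$ is independent of $s_j$. Taking its conditional expectation given $s_j$ shows that $G_{Nj}s_j$ is constant. By Lemma 1, $G_{Nj}=0$.

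b) By a), the sum is least exactly when every output is a version of least order. Apply Corollary 1.

c) It suffices to show that $\mathbf W_k\to\mathbf W$ and $I_{\mathbf n}(\mathbf W_k)\to0$ imply $I_{\mathbf n}(\mathbf W)=0$. In the proof of Lemma 1, the affine maps for $\mathbf W_k$ converge in probability to the surjective map for $\mathbf W$. Images of a density vary continuously in $L^1$ under such perturbations. Hence finite output blocks converge in total variation.

For $L\ge\max_in_i$, let $\nu$ be the law of $\mathbf y_{[-L,0]}$. Obtain $\tilde\nu$ by redrawing $\mathbf y(0)$ from $\mu_1\times\cdots\times\mu_N$. The map $\nu\mapsto\tilde\nu$ is continuous in total variation, since the mean distance between two conditional kernels is at most twice that between the joint laws. By convexity, $D(\nu\|\tilde\nu)\le I_{\mathbf n}$. Pinsker's inequality now gives $\nu=\tilde\nu$ at $\mathbf W$ for every $L$, so the index is zero. ■

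### C. Dependent Sources

The convolutive part of a mixture can be identified even without independence.

*Theorem 5:* Let $\mathbf s$ be a vector Markov process of order $m\ge1$, positive on $\mathbb R$, with no nonzero Gaussian direction. Suppose that for all nonzero $\mathbf a,\mathbf b\in\mathbb R^N$ there are real $c,c'$ for which

$$\Delta_{c\mathbf a\delta_0}\Delta_{c'\mathbf b\delta_m}\log\kappa\quad\text{is not a.e. zero.} \tag{16}$$

If $\mathbf G$ is invertible and $\mathbf{Gs}$ is Markov of order at most $m$, then $\mathbf G$ is a constant matrix times a power of $z$.

*Proof:* By Lemma 4, $\mathbf B$ is a polynomial matrix. After a shift, let $\mathbf B(0)$ and $\mathbf B(k)$ be its first and last nonzero coefficients. If $k\ge1$, the output has order less than $m+k$. Step 2 of Lemma 7 then applies, with increments of any size. It shows that the difference in (16) vanishes for $\mathbf a$ in the range of $\mathbf B(k)$ and $\mathbf b$ in the range of $\mathbf B(0)$. Hence $k=0$. ■

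## VI. Examples

*1) Rigid sources:* For $m\ge1$, every mixed difference of $\log\kappa$ in its first and last arguments is invariant under $\mathcal L$. Consider a stationary source

$$s(t)=f(s(t-1))+\omega(s(t-1))\,e(t)$$

where $e(t)$ is standard Gaussian and independent of the past, and $f$ and $\omega>0$ are measurable. Its mixed difference is

$$-(b\xi_1+b^2/2)\,\Delta_a\omega^{-2}(\xi_0)+b\,\Delta_a(f\omega^{-2})(\xi_0).$$

If $\mathcal L\neq\{0\}$, some Gaussian direction has $w(0)\ne0$. Taking one more difference in $\xi_1$ shows that every $\Delta_a\omega^{-2}$ is constant. Thus $\omega^{-2}$ is affine and positive, hence constant. Then $f$ is affine, and $s$ is Gaussian by Lemma 3.

Every non-Gaussian source of this form is therefore rigid. This includes first-order threshold and conditionally heteroskedastic models with Gaussian innovations.

For Theorem 5, take $\mathbf s(t)=\mathbf f(\mathbf s(t-1))+\mathbf e(t)$ with standard Gaussian innovations and bounded $\mathbf f$. Suppose that no function $\mathbf b^T\mathbf f$ with $\mathbf b\neq0$ is a.e. invariant along a line. The mixed difference is $\mathbf b^T\Delta_{\mathbf a}\mathbf f$, so (16) holds. A Gaussian direction makes each $\Delta_{cw(0)}\mathbf f$ constant, hence zero by boundedness. Thus $\mathcal L=\{0\}$.

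*2) A nonlinear source with two least-order versions:* For $0<|\lambda|<1$, consider the kernel

$$\exp\{\cos(\xi_1-\lambda\xi_0)-\xi_0^2/2-\xi_1^2/2\}.$$

It is positive and square integrable, so Jentzsch's theorem gives positive left and right eigenfunctions for its leading eigenvalue. They have Gaussian tails, and normalizing the kernel by them defines a stationary first-order source with

$$F_u=\Delta_u\sum_t\{\cos(s(t)-\lambda s(t-1))-s(t)^2\}.$$

Here $\lambda^t$ is a Gaussian direction, so $P=1-\lambda z^{-1}$. The limit in (12) is, up to a constant,

$$\cos(r(0)+a)-\cos r(0)-2a\sum_tv(t)s(t).$$

Hence $\sigma$ differs from $-2/(PP^*)$ by a polynomial, and $Q_0=P$. The source has no i.i.d. version. Up to scale and delay, its first-order versions are exactly $s$ and $(P/P^*)s$.

*3) The role of the density assumptions:* Let $d(t)=\pm1$ be the chain used in [4], which keeps its sign with probability $(1+C)/2$, where $0<C<1$. For $g=\sum_{\tau\ge0}3^{-\tau^2}z^{-\tau}$, one sample of $gd$ determines the whole past of $d$. Thus $gd$ is Markov although $g$ is invertible and not rational. Theorem 1 therefore fails without densities.

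Next, let $s$ be $d$ plus independent i.i.d. noise uniform on $[-1/4,1/4]$. This source is Markov with densities, but its support has a gap. For $0<a<1/4$, the version $y=(1-az^{-1})^{-1}s$ satisfies $\operatorname{sgn}y(t)=d(t)$, so its order is at most one.

No version $gs$ is i.i.d. Otherwise, comparing the diameters of the supports of $s(0)$ and $(gs)(0)$ would give $\|g\|_1\|g^{-1}\|_1=1$, where the norms are those of the impulse responses. Since $1\le\max_\tau|g(\tau)|\,\|g^{-1}\|_1$, the filter would be trivial, but $s$ is not i.i.d. There is thus a continuum of least-order versions, and densities alone do not suffice for Corollary 1.

## VII. Discussion

For $m=0$, Corollary 1 is the classical uniqueness theorem [1]–[3], restricted to densities positive on an interval. A rigid source with $m\ge1$ is necessarily nonlinear. For it, the normalization of [4] seeks an i.i.d. output that does not exist, whereas normalization by least order returns the source itself. For a nonrigid source, the least-order versions need not include the original, and Theorem 3 describes exactly what is lost.

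Conditional entropy indices and their use for Markov sources are due to Pham [8]; see also [10] for instantaneous mixtures. The contribution here is the determination of their zeros in the convolutive case. Dependent inputs have also been deconvolved by using a finite alphabet [11] or the geometry of a bounded support [12]. Theorem 3 uses neither, and Theorem 2 places no support condition on the output. The upper bound in Lemma 7 is familiar for noncausal autoregressions [13].

The closest identifiability statements known to us are [14] and [15]. Efe and Ozakin [14, Prop. A.6] show that an invertible matrix between two finite-dimensional Markov fields has rows of short support. They assume that the diagonal entries of a Hessian of the log density can be varied independently. Chen *et al.* [15] allow nonlinear mixing, but require smooth densities, a linear independence condition on their derivatives, and finite memory for both the mixing map and its inverse. For a scalar linear filter, the last requirement leaves only trivial filters. Theorems 1–3 allow infinite two-sided filters and merely measurable densities, and Theorem 3 classifies the degenerate cases.

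Comparing differences of logarithms is the classical method behind the Darmois–Skitovich theorem [16], and its use through Hessians in BSS appears in [17]. Equivalence of a random sequence and its translates was studied for i.i.d. sequences by Shepp [18].

Our results concern the law of the observations and the global minima of the index. They do not exclude other local minima, and they give neither convergence of a gradient algorithm nor finite-sample error bounds.

## VIII. Conclusion

For non-Gaussian stationary Markov sources with finite means and densities positive on an interval, we have found all invertible filters that preserve the Markov property. Requiring least order reduces the filtering indeterminacy to finitely many all-pass factors, and an explicit condition decides when the source itself is the only solution. For independent sources satisfying that condition, a finite-memory index determines the original waveforms up to permutation, scale, and delay, without temporal whitening.

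## References

[1] A. Benveniste, M. Goursat, and G. Ruget, "Robust identification of a nonminimum phase system: Blind adjustment of a linear equalizer in data communications," *IEEE Trans. Automat. Contr.*, vol. 25, pp. 385–399, 1980.

[2] D. L. Donoho, "On minimum entropy deconvolution," in *Applied Time Series Analysis II*. New York: Academic, 1981, pp. 565–608.

[3] Q. Cheng, "On the unique representation of non-Gaussian linear processes," *Ann. Statist.*, vol. 20, pp. 1143–1145, 1992.

[4] M. Ohata and K. Matsuoka, "Stability analyses of information-theoretic blind separation algorithms in the case where the sources are nonlinear processes," *IEEE Trans. Signal Process.*, vol. 50, no. 1, 2002.

[5] C. Simon, P. Loubaton, and C. Jutten, "Separation of a class of convolutive mixtures: A contrast function approach," *Signal Process.*, vol. 81, pp. 883–887, 2001.

[6] M. Castella, J.-C. Pesquet, and A. P. Petropulu, "A family of frequency- and time-domain contrasts for blind separation of convolutive mixtures of temporally dependent signals," *IEEE Trans. Signal Process.*, vol. 53, pp. 107–120, 2005.

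[7] K. Matsuoka and S. Nakashima, "Minimal distortion principle for blind source separation," in *Proc. Int. Conf. Independent Component Anal. Blind Signal Separation*, 2001.

[8] D.-T. Pham, "Mutual information approach to blind separation of stationary sources," *IEEE Trans. Inform. Theory*, vol. 48, pp. 1935–1946, 2002.

[9] R. C. Bradley, "Basic properties of strong mixing conditions. A survey and some open questions," *Probab. Surveys*, vol. 2, pp. 107–144, 2005.

[10] S. Hosseini, C. Jutten, and D.-T. Pham, "Markovian source separation," *IEEE Trans. Signal Process.*, vol. 51, pp. 3009–3019, 2003.

[11] F. Gamboa and E. Gassiat, "Blind deconvolution of discrete linear systems," *Ann. Statist.*, vol. 24, pp. 1964–1981, 1996.

[12] H. A. Inan and A. T. Erdogan, "Convolutive bounded component analysis algorithms for independent and dependent source separation," *IEEE Trans. Neural Netw. Learn. Syst.*, vol. 26, pp. 697–708, 2015.

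[13] M. Rosenblatt, *Gaussian and Non-Gaussian Linear Time Series and Random Fields*. New York: Springer, 2000.

[14] O. Efe and A. Ozakin, "Blind recovery of latent domains via unsupervised symmetry discovery," arXiv:2606.17782, 2026.

[15] G. Chen *et al.*, "CaRiNG: Learning temporal causal representation under non-invertible generation process," in *Proc. Int. Conf. Machine Learning*, 2024, arXiv:2401.14535.

[16] A. M. Kagan, Yu. V. Linnik, and C. R. Rao, *Characterization Problems in Mathematical Statistics*. New York: Wiley, 1973.

[17] F. J. Theis, "A new concept for separability problems in blind source separation," *Neural Comput.*, vol. 16, pp. 1827–1850, 2004.

[18] L. A. Shepp, "Distinguishing a sequence of random variables from a translate of itself," *Ann. Math. Statist.*, vol. 36, pp. 1107–1112, 1965.
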